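\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{transformation}{Transformation}
\newtheorem{remark}{Remark}

\newcommand{\game}{\mathcal{G}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\pspace}{\textup{\textsc{PSpace}}}
\newcommand{\exptime}{\textup{\textsc{ExpTime}}}

\title{Delayed Control by Substitution:\\ A Short Proof of the Correspondence with Delay Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\"anzle, Winter, and Zimmermann showed that sure winning for controller in games under delayed control with delay~$2k$ is interreducible with sure winning for Player~$I$ in delay games with lookahead~$k$. We prove this, for arbitrary winning conditions, by substitution in a triangular system of equations. We also give short direct proofs of their complexity results for safety games and of an exponential bound on the delays that need to be considered when the winning condition is given by a deterministic safety or parity automaton. These proofs use neither determinacy nor earlier theorems on delay games.
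\end{abstract}

\section{Introduction}

In reactive synthesis, a controller is obtained as a winning strategy in an infinite game against its environment. If signals take time to travel, the controller has to act before it knows the latest moves of that environment. Two models describe such a lag between the players. We are concerned with the theorem that connects them, and consider only deterministic strategies and sure winning.

\textbf{Games under Delayed Control.}
In the model of Chen et al.~\cite{Chen}, the players move through a finite graph, and the last $\delta$ moves are hidden from controller. Chen et al.\ solved safety games for a given~$\delta$. They conjectured that some exponential delay is \emph{decisive}, meaning that a controller who wins under it wins under all delays.

\textbf{Delay Games.}
In the model of Hosch and Landweber~\cite{HL}, each player spells an infinite word, and Player~$I$ has to stay $k$ letters ahead of Player~$O$. For conditions given by deterministic parity automata, Holtmann, Kaiser, and Thomas~\cite{HKT} bounded the lookahead that Player~$O$ may need by a double exponential. Klein and Zimmermann~\cite{KZ} lowered this to a single exponential and determined the complexity of solving these games.

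The main result of Fr\"anzle, Winter, and Zimmermann~\cite[Lemmas~1 and~2]{FWZ} is that each model simulates the other, with controller under delay~$2k$ in the role of Player~$I$ under lookahead~$k$. The proofs appear in the journal version with Kr\"oger~\cite[Lemmas~3.3 and~3.7]{FKWZ}. By importing the theorems of~\cite{KZ}, they settled the conjecture and showed that winning a safety game under every delay is \pspace-complete.

\textbf{Our Contributions.}
We give a short proof of the correspondence in full generality (Theorem~\ref{thm:main}). We write a strategy as a system of equations whose solutions are its plays. Then one direction needs no construction, because every system of Player~$I$ already is a system of controller. The other direction is a substitution. It leaves the solutions unchanged, so there is no simulated play to follow and no separate check that the new strategy wins.

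The two transformations are those of~\cite{FWZ}. The reason why substitution works is folklore: a player can recompute her own moves (see~\cite[Remark~1]{KZ15} and~\cite[Footnote~1]{FKWZ}). Indexing moves by the time at which they take effect, as we do, also underlies a comparison of observation and action delays in a stochastic setting~\cite{SBZ}. Our gain in this part is thus one of economy.

We then remove the dependence on~\cite{KZ} from the principal consequences. For safety games, the decisive delay and the \pspace{} algorithm come from one pigeonhole argument, and all lower bounds from games in which environment makes only one relevant move. For parity automata, we obtain a decisive delay by pumping a winning strategy of controller. This replaces the auxiliary parity game of~\cite{KZ}, the strategy translations to and from it, and the appeal to determinacy. Along the way we correct the size estimates of~\cite{FWZ}, which leave out the contribution of the game graph. We do not reprove the completeness results for parity conditions and for Linear Temporal Logic (LTL), nor the bounds on the delay for LTL.

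\section{Preliminaries}

Throughout, $A$ and $B$ are finite non-empty alphabets. For a word $x=x_0x_1\cdots$ let $x_{<n}=x_0\cdots x_{n-1}$, which is the empty word~$\varepsilon$ if $n\le 0$. We identify $(A\times B)^\omega$ with $A^\omega\times B^\omega$ and write $\overline{L}$ for the complement of~$L$ in this set. The games below are those of~\cite{FWZ}. As there, all delays are even.

\subsection{Games under Delayed Control}

A \emph{game}~$\game$ consists of an arena and a winning condition. The \emph{arena} has a finite state set $S=S_c\uplus S_e$, an initial state $s_0\in S_c$, and a total transition function mapping $S_c\times A$ to $S_e$ and $S_e\times B$ to $S_c$. Here $A$ contains the actions of controller (she) and $B$ those of environment (he). The winning condition is a set $\win\subseteq S^\omega$.

A \emph{play} is a sequence $\pi=s_0\,x_0\,s_1\,y_0\,s_2\,x_1\,s_3\,y_1\cdots$ that follows the transitions. Controller wins it if $s_0s_1s_2\cdots\in\win$. Round~$n$ consists of the actions $x_n$ and $y_n$, and $\pi[2n]$ is the prefix with $n$ rounds, which ends in~$s_{2n}$. Since the actions determine the states, we identify plays with pairs $(x,y)\in A^\omega\times B^\omega$, and prefixes with $n$ rounds with pairs in $A^n\times B^n$.

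A \emph{strategy under delay~$2k$} is a pair $(\alpha,\tau_c)$, where $\alpha\in A^k$ and $\tau_c$ maps play prefixes ending in $S_c$ to~$A$. A play~$\pi$ is \emph{consistent} with it if
\[
x_{<k}=\alpha\qquad\text{and}\qquad x_n=\tau_c(\pi[2n-2k])\quad\text{for all } n\ge k.
\]
Controller \emph{wins $\game$ under delay~$2k$} if she wins all plays consistent with some such strategy.

\subsection{Delay Games}

Let $L\subseteq(A\times B)^\omega$ and $k\ge0$. The \emph{delay game}~$\Gamma_k(L)$ opens with Player~$I$ choosing $x_0\cdots x_k\in A^{k+1}$. Then Player~$O$ and Player~$I$ take turns choosing $y_0,x_{k+1},y_1,x_{k+2},\ldots$, and Player~$O$ wins if the outcome $(x,y)$ is in~$L$. A \emph{strategy} for Player~$I$ is a map~$\tau_I$ with $\tau_I(\varepsilon)\in A^{k+1}$ and $\tau_I(v)\in A$ for $v\in B^+$. An outcome is \emph{consistent} with it if
\[
x_{<k+1}=\tau_I(\varepsilon)\qquad\text{and}\qquad x_n=\tau_I(y_{<n-k})\quad\text{for all } n>k.
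\]
Player~$I$ \emph{wins $\Gamma_k(L)$} if she has a strategy all of whose consistent outcomes are in~$\overline{L}$.

\subsection{$\omega$-Automata and LTL}

All $\omega$-automata are deterministic and complete. A \emph{safety} automaton accepts if its run avoids a set of marked states, and a \emph{reachability} automaton accepts if its run visits that set. A \emph{parity} automaton has states colored by natural numbers and accepts if the largest color seen infinitely often is even. To complement, exchange safety and reachability, or add one to each color. A \emph{safety game} is a game in which $\win$ is given by a safety automaton. The games of Chen et al., where controller has to avoid a set of unsafe states of the arena, need an automaton with only one unmarked and one marked state.

LTL formulas are built from atoms, which are sets of letters, by Boolean connectives, $\X$ (next), and $\U$ (until). Their size is the number of distinct subformulas. Arenas and alphabets are listed explicitly. An automaton or formula for~$\win$ has to be correct only on state sequences of plays, since no other sequence affects the game.

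\section{From Controller to Player $I$ and Back}

We recall the transformations of~\cite{FWZ}, prove both correct at once, and then bound their cost.

\subsection{The Correspondence}

\begin{transformation}\label{tr:one}
For a game~$\game$, let $L(\game)\subseteq(A\times B)^\omega$ be the set of plays $(x,y)$ won by controller.
\end{transformation}

\begin{transformation}\label{tr:two}
Let $L\subseteq(A\times B)^\omega$, and rename letters so that $A$, $B$, and $\{s_0\}$ are disjoint. The game~$\game(L)$ has $S_c=\{s_0\}\cup B$ and $S_e=A$, and each action leads to the state of the same name. The play $(x,y)$ therefore has the state sequence $s_0x_0y_0x_1y_1\cdots$. Put this sequence into~$\win$ exactly if $(x,y)\in L$.\footnote{In~\cite{FWZ}, the pairing of states starts at $s_0$. It has to start at $s_1$, as it does here.} By definition, $L(\game(L))=L$.
\end{transformation}

\begin{theorem}\label{thm:main}
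For every game~$\game$, every $L\subseteq(A\times B)^\omega$, and every $k\ge0$:
\begin{enumerate}
\item Controller wins $\game$ under delay~$2k$ if and only if Player~$I$ wins $\Gamma_k(\overline{L(\game)})$.
\item Player~$I$ wins $\Gamma_k(L)$ if and only if controller wins $\game(\overline{L})$ under delay~$2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider two kinds of systems of equations in the unknowns $(x,y)$, where the $f_n$ and $g_n$ are arbitrary functions with values in~$A$:
\begin{align}
x_n&=f_n(x_{<n-k},\,y_{<n-k}) &&(n\ge0),\tag{C}\label{eq:C}\\
x_n&=g_n(y_{<n-k}) &&(n\ge0).\tag{I}\label{eq:I}
\end{align}
These are the two definitions of consistency. For $n\le k$ the functions are constants, which spell $\alpha\,\tau_c(s_0)$ and $\tau_I(\varepsilon)$, respectively. For $n>k$ they are $\tau_c$ and $\tau_I$ on arguments of length $n-k$. So the two sides of Item~1 say that some system~\eqref{eq:C}, respectively some system~\eqref{eq:I}, has all its solutions in~$L(\game)$.

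Every system~\eqref{eq:I} is a system~\eqref{eq:C}. Conversely, given~\eqref{eq:C}, go through $n=0,1,2,\ldots$ and replace each $x_i$ on the right of equation~$n$ by $g_i(y_{<i-k})$, which is already defined as $i<n$. The result is a function of $y_{<n-k}$, which we call~$g_n$. Each step rewrites an equation by means of earlier ones, so every initial segment of the system keeps its solutions. Hence so does the whole system. This proves Item~1.

Item~2 is Item~1 for the game $\game(\overline{L})$, because $L(\game(\overline{L}))=\overline{L}$.
\end{proof}

\subsection{The Cost of the Transformations}

Theorem~\ref{thm:main} makes no assumption on the winning conditions. For conditions given by automata, it yields polynomial-time reductions.

\begin{lemma}\label{lem:automata}
For conditions given by safety, reachability, or parity automata, both transformations are computable in polynomial time and preserve the type of automaton.
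\end{lemma}

\begin{proof}
Let $\aut$ be the given automaton and $Q$ its state set. The automaton for $L(\game)$ has the states $S_c\times Q\times Q$. After $n$ letters, it stores $s_{2n}$ and the states of~$\aut$ just before and just after reading~$s_{2n}$. Such a triple is marked if one of these two states is, or carries the larger of their colors.

The automaton for the condition of $\game(L)$ has the states $Q\cup(Q\times A)$, with marks or colors inherited from~$Q$. It moves from $q$ to $(q,a)$ on $a\in A$, and from $(q,a)$ to the $(a,b)$-successor of~$q$ on $b\in B$. All other transitions are self-loops, so $s_0$ is skipped.
\end{proof}

Results on delay games now carry over as in~\cite{FWZ}. For example, delay games with conditions given by parity automata are determined, and deciding whether Player~$O$ wins for some~$k$ is \exptime-complete~\cite{KZ}. Hence so is deciding whether controller wins under every delay, for such conditions.

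For LTL, Transformation~\ref{tr:one} needs an adjustment that is not made in~\cite{FWZ}. An arena can count modulo two, so $L(\game)$ need not be LTL-definable even if $\win$ is. We let Player~$O$ supply the states.

\begin{lemma}\label{lem:ltl}
For LTL conditions, Transformation~\ref{tr:two} is computable in polynomial time. Conversely, from a game~$\game$ with an LTL condition one can compute in polynomial time an LTL condition~$L'$ such that, for every~$k$, controller wins $\game$ under delay~$2k$ if and only if Player~$I$ wins $\Gamma_k(L')$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the given formula. Both translations below commute with Boolean connectives.

For the first claim, put $P'=\bigvee_{(a,b)\in P}(\{a\}\wedge\X\{b\})$ for atoms~$P$, $(\X\psi)'=\X\X\psi'$, and $(\psi\U\chi)'=(A\to\psi')\U(A\wedge\chi')$. By induction, $\psi$ holds at position~$n$ of $(x,y)$ exactly if $\psi'$ holds at position $2n+1$ of $s_0x_0y_0x_1y_1\cdots$. So $\X\varphi'$ defines~$\win$.

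For the second claim, give Player~$O$ the alphabet $B\times S_c\times S_e$. His $n$-th letter consists of $y_n$ and a claim about the states $(s_{2n},s_{2n+1})$ of the play $(x,y)$. Let $L'$ say that all claims are true and that the play violates~$\varphi$. If controller wins, then Player~$I$ wins $\Gamma_k(L')$ by ignoring the claims and using the strategy from Theorem~\ref{thm:main}. Conversely, the first $j$ true claims are functions of $(x_{<j},y_{<j})$. Inserting them into a winning system~\eqref{eq:I} for $\Gamma_k(L')$ gives a winning system~\eqref{eq:C} for~$\game$.

Truth of the claims is a constraint on the first letter and on pairs of consecutive letters, so it has a formula of polynomial size. We conjoin this formula with $\neg\varphi^0$, where $\psi^i$ expresses at position~$n$ that $\psi$ holds at position $2n+i$ of the claimed state sequence. For atoms this is read off the current letter, and
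\begin{align*}
(\X\psi)^0&=\psi^1, & (\psi\U\chi)^0&=(\psi^0\wedge\psi^1)\U\bigl(\chi^0\vee(\psi^0\wedge\chi^1)\bigr),\\
(\X\psi)^1&=\X\psi^0, & (\psi\U\chi)^1&=\chi^1\vee\bigl(\psi^1\wedge\X(\psi\U\chi)^0\bigr).
\end{align*}
The number of distinct subformulas grows by a constant factor.
\end{proof}

\section{Direct Proofs of the Consequences}

We turn to results that are obtained in~\cite{FWZ} by transfer from~\cite{KZ}. The only outside result we use is Savitch's theorem that nondeterministic polynomial space equals \pspace~\cite{Savitch}.

\subsection{Safety}

Say that $x\in A^\omega$ \emph{wins blindly} if controller wins $(x,y)$ for every~$y$. In a safety game, the opening word~$\alpha$ of a winning strategy under a long delay can be pumped to such a word. This is controller's side of the universality criterion of Klein and Zimmermann~\cite[Theorem~4.1]{KZ}, and it rests on the subset construction known from Reif's blindfold games~\cite{Reif}. On her side, no strategy for the opponent has to be built.

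\begin{theorem}\label{thm:blind}
Let $\game$ be a safety game whose automaton has $r$ unmarked states, and let $m=r\cdot|S_c|$. The following are equivalent:
\begin{enumerate}
\item Controller wins $\game$ under every delay.
\item Controller wins $\game$ under delay~$2^{m+1}$.
\item Some $x\in A^\omega$ wins blindly.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications $3\Rightarrow1\Rightarrow2$ are immediate. We show $2\Rightarrow3$.

The \emph{configuration} of a play prefix ending in $S_c$ is $\bot$ if the run of the automaton on its states has visited a marked state. Otherwise it is the pair of the last states of the prefix and of the run, which has at most $m$ possible values. For $u\in A^*$, let $R(u)$ be the set of configurations of the prefixes $(u,v)$ with $v\in B^{|u|}$. Call $u$ \emph{safe} if $\bot\notin R(u)$. Note that $R(ua)$ depends only on $R(u)$ and~$a$, and that an infinite word wins blindly if all its finite prefixes are safe.

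Let $(\alpha,\tau_c)$ win under delay~$2^{m+1}$. The word $\alpha$ has length~$2^m$ and is played whatever environment does, so its $2^m+1$ prefixes are safe. Two of them, say $u$ and $uw$ with $w\neq\varepsilon$, satisfy $R(u)=R(uw)$. Then every finite prefix of $uw^\omega$ has the same $R$-value as a prefix of~$uw$. Hence $uw^\omega$ wins blindly.
\end{proof}

For the games of Chen et al.\ we have $r=1$. So the delay $2^{|S_c|+1}$ is decisive, which proves their conjecture (cf.~\cite[Theorem~3]{FWZ}).

All our lower bounds use games of one shape. A \emph{monitor} is a finite deterministic transition system over~$A$ that may \emph{fail} on reading a letter. Given one monitor for each $i\in B$, let environment select one of them by his action~$y_0$. It then reads $x_1x_2\cdots$, and controller loses exactly if it fails. The actions $x_0$ and $y_1,y_2,\ldots$ are ignored. This is a safety game with $r=1$: its arena has two states for round~$0$, one copy per player of each monitor state, and two unsafe states that are never left. A word~$x$ wins blindly exactly if no monitor fails on $x_1x_2\cdots$.

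The next theorem comprises Theorems~1 and~2 of~\cite{FWZ}. The idea of checking a computation by many small automata goes back to Kozen~\cite{Kozen}.

\begin{theorem}\label{thm:pspace}
Deciding whether controller wins a given safety game under every delay is \pspace-complete. Deciding whether she wins it under a delay given in binary is \pspace-hard.
\end{theorem}

\begin{proof}
By the preceding proof, controller wins under every delay exactly if some word of length~$2^m$ has only safe prefixes. Guess such a word letter by letter, storing only its length and its $R$-value. This takes polynomial space, and Savitch's theorem applies.

For hardness, let $K\in\pspace$. Take a deterministic one-tape machine~$M$ that, on input~$w$, uses only the cells $1,\ldots,p$, with $p$ polynomial in~$|w|$, and runs forever exactly if $w\in K$. (Let a decider loop when it accepts.) Controller's actions are the tape symbols. For $1\le i\le p$, monitor~$i$ stores a state~$q$ of~$M$, a head position~$h$, and a content~$c$ of cell~$i$, initialized from the start configuration on~$w$. On reading~$a$, it fails if $h=i$ and $a\neq c$, or if $M$ has no transition for $(q,a)$ that keeps the head in range. Otherwise it applies that transition to $q$ and $h$, and also to $c$ if the head was on cell~$i$.

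As long as controller names the symbols that $M$ really scans and $M$ can move, no monitor fails and all hold the true values. At the first wrong symbol, or once $M$ has halted, monitor~$h$ fails. So some word wins blindly exactly if $w\in K$. By Theorem~\ref{thm:blind}, this reduces $K$ to the first problem. It also reduces $K$ to the second, because $2^{m+1}$ has only $m+2$ binary digits.
\end{proof}

Exponential delays are necessary~\cite[Theorem~4]{FWZ}. We use a binary counter. Its carry positions form the sequence that also underlies the lower bound in~\cite[Theorem~3.1]{KZ}.

\begin{theorem}\label{thm:counter}
For every $n>1$ there is a safety game with $O(n)$ states and actions and a two-state automaton that controller wins under delay~$2k$ if and only if $2k\le2^n$.
\end{theorem}

\begin{proof}
Let $A=B=\{0,\ldots,n-1\}$. Monitor~$i$ stores bit~$i$ of an $n$-bit counter with initial value $2^{n-1}-1$. It ignores an action $j<i$. On $j=i$ it changes its bit from $0$ to~$1$, and on $j>i$ from $1$ to~$0$, failing if the bit does not have the required old value. Thus $j$ passes all monitors exactly if it is the position of the lowest zero, and then it increments the counter. The longest word that passes all monitors therefore has length~$2^{n-1}$.

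Under delay~$2k$, the actions $x_1,\ldots,x_k$ are fixed in advance. If $k>2^{n-1}$, some monitor fails on them. If $k\le2^{n-1}$, controller uses them for $k$ increments. From round $k+1$ on she knows $i=y_0$, and hence the current bit of monitor~$i$. She stays safe by playing $i$ when this bit is~$0$, and any $j\neq i$ when it is~$1$.
\end{proof}

\begin{remark}\label{rem:size}
Theorem~3 of~\cite{FWZ} states a decisive delay in $O(2^{|\game|})$, where $|\game|$ is the \emph{sum} of the sizes of arena, alphabets, and automaton. Theorem~\ref{thm:blind} gives this for $r=1$, but in general its exponent is a product. The estimate in~\cite{FWZ} overlooks that an automaton for $L(\game)$ has to track both the arena and the automaton for~$\win$, and the bound with the sum is false for general automata.

To see this, take the game of Theorem~\ref{thm:counter} with $n=4^\ell$. Let environment spell $i$, and then controller each $j$, as a block of $2\ell$ binary digits, one per round, most significant first. The arena stores the first half of~$i$, the position in the block, the last digit, and the status ($<$, $=$, or $>$) of comparing the first halves of $i$ and~$j$. The automaton reads these states. It stores the second half of~$i$, the status of comparing the second halves, and the monitored bit, which it checks and updates after each block. Then $|\game|\in O(\ell\,2^\ell)$. As before, no word wins blindly, so controller does not win under every delay. But $2^{n-1}$ increments still bridge the time until she learns~$i$ under any delay up to $2^n=2^{4^\ell}$, so none of these delays is decisive.
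\end{remark}

\subsection{Parity}

Beyond safety, controller may need to react to environment, however late. We therefore pump every block of her play and not just the first one. Summarizing blocks by their effect on the automaton, and staying two blocks ahead, are ideas from~\cite{HKT,KZ}. There the summaries are the moves of an auxiliary game. Here they only serve to stretch a given strategy.

\begin{theorem}\label{thm:parity}
Let the condition of~$\game$ be given by a parity automaton with state set~$Q$ and $d$ colors. Put $m=|S_c|\cdot|Q|^2$ and $N=2^{dm^2}$. If controller wins $\game$ under delay~$4N$, then she wins it under every delay.
\end{theorem}

\begin{proof}
Fix $k$, and take the automaton for $L(\game)$ from Lemma~\ref{lem:automata}, which has $m$ states and at most $d$ colors. The \emph{effect} of a finite run is the triple of its first state, its largest color, and its last state. For $u\in A^*$, let $T(u)$ be the set of effects of all runs, from any state, on words $(u,v)$ with $v\in B^{|u|}$. Then $T$ takes at most $N$ values, and $T(uw)$ depends only on $T(u)$ and $T(w)$. So each $u\in A^N$ has two prefixes with the same value. Repeating the factor between them gives a non-empty word~$\hat u$ with $T(\hat u)=T(u)$ and $|\hat u|\ge k$.

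By Theorem~\ref{thm:main}, there is a winning system~\eqref{eq:I} for lookahead~$2N$. Cut its unknowns $x$ and $y$ into blocks $u_0,u_1,\ldots$ and $v_0,v_1,\ldots$ of length~$N$. The system then determines $u_i$ from $v_0,\ldots,v_{i-2}$.

Under delay~$2k$, controller plays $\hat u_0\hat u_1\cdots$, computing the $u_i$ from fictitious replies~$v_j$. She obtains $v_j$ from environment's real reply to~$\hat u_j$. The effect of the real run on that block lies in $T(\hat u_j)=T(u_j)$, and she lets $v_j$ be the lexicographically least word such that a run on $(u_j,v_j)$ has this effect. This respects the delay: as $|\hat u_{i-1}|\ge k$, the real replies to $\hat u_0,\ldots,\hat u_{i-2}$ are visible when $\hat u_i$ begins.

The real and the fictitious run have the same states at block boundaries and the same largest color in each block. The fictitious run is accepting, hence so is the real one.
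\end{proof}

The exponent is polynomial in the size of the game. Unlike the one stated in~\cite[Theorem~5]{FWZ}, it involves the arena, which Theorem~\ref{thm:counter} shows to be unavoidable.

\section{Conclusion}

Written as equations, the deterministic strategies of controller under delay~$2k$ and of Player~$I$ under lookahead~$k$ differ only in whether a player's own earlier moves may occur on the right-hand side. Substitution removes these occurrences, which proves the correspondence of Fr\"anzle, Winter, and Zimmermann for every winning condition. Their results on safety games and the exponential decisive delay for parity automata, with the sizes corrected as above, follow from pumping arguments and two small families of games.

\end{document}
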